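# Approximation of Set Covering with Polynomial Costs: a Classification of Scale-Invariant Classes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Escoffier and Hammer showed that Set Covering with a nonnegative quadratic cost is inapproximable in general, but approximable within $O(\log^2 n)$ when the cost is convex. We ask which restrictions on the cost make approximation possible. Our costs consist of arbitrary positive linear weights plus a multilinear form of fixed degree $d$ with nonnegative coefficients. The form is taken from a class closed under deleting variables, rescaling variables and taking limits.

Assuming $P\neq NP$, we determine the approximability of every such class. Either the class contains arbitrarily large sunflower polynomials with petals of size at least two (for $d=2$, the forms $a_1b_1+\dots+a_tb_t$), and not even an exponential ratio is achievable; or the best ratio is $\Theta(\log^j n)$ for an explicit integer $j\le d$. In the second case the threshold for quasi-polynomial time is exactly $\ln^j n$, unless $NP\subseteq QP$.

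The algorithms rest on a linearization theorem for forms without large approximate sunflowers. For such costs, it turns any $\alpha$-approximation for a linear 0-1 minimization problem into an $O(\alpha^d)$-approximation.

## 1 Introduction

An instance of Set Covering consists of $n$ elements and $m$ weighted sets, and one looks for a cheapest family of sets containing all the elements. In many applications the chosen sets interact. Escoffier and Hammer [13], motivated by the Logical Analysis of Data, therefore studied Quadratic Set Covering, in which each pair of chosen sets also carries a nonnegative weight.

They found two very different behaviors. The general problem has no useful approximation unless $P=NP$, whereas the convex case has ratio $\Theta(\log^2 n)$. One of their reductions needs only the pair weights $a_1b_1+\dots+a_tb_t$ of a perfect matching.

We show that, among restrictions on the pair weights that survive deletion, rescaling and limits, this matching is the *only* obstruction. Any such restriction that excludes one matching, however large, yields an $O(\log^2 n)$-approximation. We prove the corresponding statement in every fixed degree, and we find the exact power of $\log n$ for each class.

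Earlier positive results on nonlinear costs mostly follow two lines.

- The first uses convexity or a smoothness inequality [3, 13, 18, 21]. It includes tight thresholds for sums of congestion costs [22]. Our tractable classes are of another kind: a nonzero multilinear form of degree at least two vanishes on the coordinate axes, so it is not within any factor of a convex function.
- The second treats costs that depend on a few linear functions [11, 15, 17, 20]. It often gives approximation schemes. Our constants are larger, but we need no bound on the rank, and our hypothesis is also necessary within the framework above.

Our proofs draw on two other subjects. Graphs without a large induced matching have polynomially many maximal independent sets [1, 4], and Theorem 7 can be seen as a weighted counterpart of this fact. Also, when $d=2$ and the logarithms of the weights form a metric, our minimal majorants correspond to the points of the tight span. Dress [10] characterized its dimension by a matching condition, and Jørgensen and Lang [16] studied a coarse version of that condition. Definition 4 is a close relative of these conditions and of tropical rank [7].

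The plan is the following. Section 2 gives the definitions and states the classification (Theorem 3). Section 3 treats the inapproximable classes. Section 4 proves the linearization theorem, which does not involve covering constraints. Section 5 gives matching lower and upper bounds for all remaining classes. The last section allows square terms in quadratic costs, and returns to the 0-1 version of the problem, whose approximability was left open in [13].

## 2 Preliminaries

### 2.1 Approximation of Set Covering

Throughout, $k$ is the largest size of a set, $f$ is the largest number of sets containing one element, and $H(k)=\sum_{i\le k}1/i$. We write $QP$ for deterministic quasi-polynomial time. We use the following results.

- For nonnegative weights $u$, the greedy algorithm has ratio $H(k)$ [6]. Its standard analysis gives more: if the elements are distributed among sets containing them, with set $v$ receiving $n_v$ elements, then the greedy cover costs at most $\sum_v u_vH(n_v)$.
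- The weighted problem is $f$-approximable [5].
- For every $\varepsilon>0$, the ratio $(1-\varepsilon)\ln n$ is NP-hard to achieve, even with unit weights ([9], after [14]).
- Unless $P=NP$, the unweighted problem has no approximation within $\ln k-O(\ln\ln k)$ for fixed large $k$ [23], nor within $f-1-\varepsilon$ for fixed $f\ge3$ [8].

### 2.2 Set Covering with polynomial costs

Let $V$ be a set of $m$ variables, and write $x^E=\prod_{v\in E}x_v$. A *form* of degree $d$ is a polynomial
$$p(x)=\sum_{E\subseteq V,\ |E|=d}w_E\,x^E,\qquad w_E\ge0 .$$
We call $w_E$ the *weight* of $E$, and we call $E$ an *edge* if $w_E>0$. We also write $w(v_1,\dots,v_d)$ for the weight, with value $0$ when a variable is repeated.

The *restriction* of $p$ to $U\subseteq V$ keeps only the variables of $U$. The *scaling* of $p$ by $\lambda\in(0,\infty)^V$ has weights $w_E\lambda^E$. Multiplication by a positive constant is a special case of scaling.

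**Definition 1** *A class $\mathcal H$ of forms of degree $d\ge2$ is* closed *if it has members with arbitrarily many variables and is stable under renaming of variables, restriction, scaling, and limits of the weights on a fixed set of variables.*

*An instance of $SC(\mathcal H)$ consists of a Set Covering instance with sets indexed by $V$, positive integers $(c_v)_{v\in V}$, and a form $p\in\mathcal H$ on $V$ with integer weights. The goal is to find a cover whose incidence vector $s$ minimizes $c\cdot s+p(s)$.*

A *sunflower* is a family $Z\cup P_1,\dots,Z\cup P_t$ of $d$-sets, where the core $Z$ and the nonempty petals $P_i$ are pairwise disjoint. If the petals have size $q$, the associated sunflower polynomial is
$$\sigma_{t,q}=x^Z\left(x^{P_1}+\dots+x^{P_t}\right).$$

**Definition 2** *A closed class $\mathcal H$ is* wild *if, for some $q\ge2$, it contains $\sigma_{t,q}$ for all $t$. Otherwise it is* tame.

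*The* order *of $\mathcal H$ is the largest $q$ such that, for every $t$, some form of $\mathcal H$ has $t$ edges forming a sunflower with petals of size $q$. The form may have any other edges. If there is no such $q$, the order is $1$.*

Here is our main result. The hidden constants and the exponents of the running times may depend on $\mathcal H$.

**Theorem 3** *Let $\mathcal H$ be a closed class and let $\varepsilon>0$.*

1. *If $\mathcal H$ is wild, then $SC(\mathcal H)$ is not approximable within $2^{n^a}$ for any constant $a$, unless $P=NP$. This holds even with $k$ and $f$ bounded by constants.*
2. *If $\mathcal H$ is tame of order $j$, then $SC(\mathcal H)$ is approximable in polynomial time within $O(\min(H(k),f)^j)$, and hence within $O(\log^j n)$. In quasi-polynomial time it is approximable within $(1+\varepsilon)\ln^j n$ for $n\ge 3$.*
3. *If $\mathcal H$ is tame of order $j$, then the ratio $(1-\varepsilon)\ln^j n$ is not achievable in polynomial time unless $P=NP$, nor in quasi-polynomial time unless $NP\subseteq QP$. For fixed large $k$ or $f$, the best polynomial-time ratio is $\Omega(\log^j k)$ or $\Omega(f^j)$ respectively, unless $P=NP$.*

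For pair weights there are thus exactly three cases:

- The ratio is $\Theta(\log n)$ if, in every form of the class, a bounded number of variables meets all the edges.
- The problem is inapproximable if the class contains all matchings.
- The ratio is $\Theta(\log^2 n)$ for every other closed class.

### 2.3 Free forms

The algorithms use only the following property of a single form.

**Definition 4** *Let $t,K\ge2$ be integers. A $(t,K)$-sunflower of $p$ is a sunflower of $t$ edges, with petals of size at least $2$, such that after restriction to their union and a suitable scaling, these edges have weight at least $1$ and all other $d$-sets have weight at most $1/K$. A form with no $(t,K)$-sunflower is $(t,K)$-free.*

For disjoint $Z,U\subseteq V$ with $|Z|<d$, the *link* $p_{Z,U}$ is the form $\sum_{Q\subseteq U}w_{Z\cup Q}\,x^Q$, of degree $d-|Z|$.

**Lemma 5** *(a) If $\mathcal H$ is tame, there are $t,K$ such that all its members are $(t,K)$-free.*

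*(b) Every link of a $(t,K)$-free form is $(t,K)$-free.*

*(c) If $p$ belongs to a closed class, so does $x^Zp_{Z,U}$.*

For (a), stability under restriction gives a $t\ge2$ such that $\sigma_{t,q}\notin\mathcal H$ for all $q\ge2$. Suppose that $(t,K)$-sunflowers occur for every $K$. By scaling down one variable in each petal, we can make their $t$ edges have weight exactly $1$. A subsequence then converges to some $\sigma_{t,q}$, which is a contradiction.

For (b) and (c), restrict $p$ to $Z\cup U$, scale the variables of $Z$ by $\Lambda$, and divide by $\Lambda^{|Z|}$. Edges containing $Z$ keep their weight, and all other weights tend to $0$ as $\Lambda\to\infty$. This proves (c). It also turns a $(t,K)$-sunflower of the link into one of $p$, for $\Lambda$ large enough. ∎

Here are two families of free forms. In each case the closed class they generate is tame, since a form sufficiently close to $\sigma_{t,q}$ with $q\ge2$ is not $(t,K)$-free.

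- **Metrics.** Let $d=2$ and let $w$ be a metric. Consider two pairs $ab$ and $a'b'$, named so that $w(a,a')$ is the least of the four cross distances. The triangle inequality gives $w(a,b)\,w(a',b')\le4\,w(a',b)\,w(a,b')$. This inequality survives scaling, so the form is $(2,3)$-free.
- **Bounded rank.** Let $w(v_1,\dots,v_d)=|\Psi(z_{v_1},\dots,z_{v_d})|$ for distinct variables, where $z_v\in\mathbb R^r$ and $\Psi$ is a symmetric or alternating multilinear map. Given a sunflower with $r+1$ petals, pick $a_i\in P_i$. Evaluating $\Psi$ on $(Z,a_i,P_l\setminus\{a_l\})$ gives a matrix, indexed by $(i,l)$, of rank at most $r$. No scaling can make it strictly diagonally dominant, so the form is $(r+1,r+1)$-free. This covers all nonnegative symmetric matrices of rank $r$, whatever their nonnegative rank.

## 3 Approximation in the wild case

**Proposition 6** *Part 1 of Theorem 3 holds.*

We adapt the reduction of [13, Proposition 13]. Take an instance of 3-Sat with $t$ variables, each occurring a bounded number of times. Index the sets by the $m$ variables of $\sigma_{t,q}$, and create one element for each clause.

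In petal $P_i$, choose two variables $a_i,b_i$. Set $a_i$ consists of the clauses in which the $i$-th Boolean variable occurs positively, and set $b_i$ of those in which it occurs negatively. Every other set consists of one private element. Let $c\equiv1$ and $p=D\sigma_{t,q}$, where $D>m2^{n^a}$ is an integer of polynomial length.

A satisfying assignment gives a cover of value at most $m$. If the formula is unsatisfiable, every cover contains both $a_i$ and $b_i$ for some $i$, and so has value at least $D$. ∎

## 4 Linearization of free forms

A *majorant* of $p$ is a vector $\ell\ge0$ such that $w_E\le\ell^E$ for all $E$. It satisfies $p(x)\le(\ell\cdot x)^d$ for all $x\ge0$.

**Theorem 7** *Fix $d,t,K$. There are a constant $C$ and a polynomial-time algorithm which, given a $(t,K)$-free form $p$ of degree $d$ with integer weights, outputs a list $\mathcal L$ of majorants such that*
$$p(x)\ \le\ \min_{\ell\in\mathcal L}\,(\ell\cdot x)^d\ \le\ C\,(p(x)+1)\qquad\text{for all }x\in[0,1]^V .$$
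*For $d=2$ one can take $C=K^{O(t)}$.*

The case $d=1$ is trivial, so assume $d\ge2$. We first derive an exchange property from freeness. We then use it twice: to show that every $x$ has a good majorant, and to show that a short list approximates all majorants.

### 4.1 An exchange property

**Definition 8** *A form has the $(N,B)$-exchange property if the following holds for each of its scalings $w$ with all weights at most $1$. Let $E_1,\dots,E_N$ be edges of weight $1$, not necessarily distinct, with marked variables $b_i\in E_i$. Then there are indices $i_1<\dots<i_d$ and variables $v_r\in E_{i_r}$, with $v_d=b_{i_d}$, such that $w(v_1,\dots,v_d)\ge1/B$.*

**Lemma 9** *A $(t,K)$-free form of degree $2$ has the $(t,K^{2t+1})$-exchange property.*

Let $B=K^{2t+1}$ and $E_i=\{a_i,b_i\}$. Suppose that $w(b_i,v)<1/B$ whenever $v$ lies in an edge earlier than $E_i$. Then $a_i$ lies in no earlier edge, since $w(b_i,a_i)=1$. Neither does $b_i$, since it would have weight $1$ with its partner in that edge. So the $t$ edges are disjoint.

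Scale $a_i$ by $K^{-i}$ and $b_i$ by $K^i$. Each $E_i$ keeps weight $1$. For $l<i$, the pairs $a_ia_l$ and $a_ib_l$ get weight at most $1/K$. The pairs $b_ia_l$ and $b_ib_l$ get weight at most $K^{2t}/B=1/K$. We have obtained a $(t,K)$-sunflower, a contradiction. ∎

In higher degree, the same scaling splits an edge one step at a time.

**Lemma 10** *For every $\beta\in(0,1]$ there is $\beta'\in(0,\beta]$, depending only on $d,t,K,\beta$, with the following property. Let $p$ be $(t,K)$-free, with all weights at most $1$. Let $Z\cup Q_1,\dots,Z\cup Q_t$ be edges of weight at least $\beta$, where $Q_i\cap Z=\emptyset$ and $|Q_i|=q\ge2$. Let $b_i\in Q_i$.*

*Then some edge of weight at least $\beta'$ is a disjoint union $Z\cup R_1\cup\dots\cup R_t$, where $R_i\subseteq Q_i$, at least two of the $R_i$ are nonempty, and the last nonempty $R_i$ contains $b_i$.*

Suppose first that $v\in Q_l\cap Q_i$ for some $l<i$. If $v\ne b_i$, take $R_l=\{v\}$ and $R_i=Q_i\setminus\{v\}$. If $v=b_i$, take $R_l=Q_l\setminus\{v\}$ and $R_i=\{v\}$.

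Suppose now that the $Q_i$ are disjoint, and work in the link of $Z$ on their union. Put $\Lambda=K/\beta$ and $h_i=d^{2i}$. Scale $b_i$ by $\Lambda^{(q-1)h_i}$, and the other variables of $Q_i$ by $\Lambda^{-h_i}$. Each $Q_i$ keeps its weight. The link is $(t,K)$-free, so some $q$-set $Q$, different from all the $Q_i$, has new weight greater than $\beta/K$.

This set meets at least two of the $Q_i$. Let $Q_i$ be the last one it meets. If $b_i\notin Q$, the weight of $Q$ was multiplied by at most
$$\Lambda^{-h_i+(q-1)^2h_{i-1}}\le\Lambda^{-1}=\beta/K ,$$
which is impossible. Hence $b_i\in Q$.

The weight of $Q$ was multiplied by at most $\Lambda^{d^2h_t}$. We may therefore take $\beta'=\Lambda^{-1-d^2h_t}$ and $R_l=Q\cap Q_l$. ∎

To iterate this lemma we use Ramsey's theorem. An *array* is a sequence of rows, each listing the $d$ variables of an edge. A *pattern* is a set of $d$ cells, and its weight is the weight of the variables in those cells. Two patterns are *similar* if one is obtained from the other by moving its occupied rows, preserving their order and the columns used.

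Fix a partition of $[0,1]$ into finitely many intervals. An array is *homogeneous* if similar patterns have their weights in the same interval. Applying Ramsey's theorem to the $r$-sets of rows, for $r=1,\dots,d$ in turn, shows that every sufficiently long array has a homogeneous subarray with $M$ rows. The length needed depends only on $d$, $M$ and the number of intervals.

**Proposition 11** *Every $(t,K)$-free form of degree $d$ has the $(N,B)$-exchange property, for some $N,B$ depending only on $d,t,K$.*

Let $\beta_1=1$, let $\beta_{r+1}=\beta_r'$ be given by Lemma 10, and let $B=1/\beta_d$. Write $E_1,\dots,E_N$ as an array with the marked variables in column 1. For $N$ large enough, we can pass to a subarray of $d+t$ rows in which each condition "weight at least $\beta_r$" is invariant under similarity.

Call a pattern *good* if it contains the first cell of its last occupied row. We show by induction on $r\le d$ that some good pattern of weight at least $\beta_r$ occupies at least $r$ rows. The case $r=d$ is the proposition.

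For $r=1$, take a full row. For the induction step, we may assume that the given pattern occupies exactly $r<d$ rows. One of these rows contains at least two of its cells. Choose one of their columns, taking column 1 if this is the last occupied row.

Move the other occupied rows so as to leave $t$ consecutive positions for this row. We obtain $t$ similar patterns that differ only in the position of that row. All have weight at least $\beta_r$, so their variables form edges $Z\cup Q_1,\dots,Z\cup Q_t$ as in Lemma 10. In each $Q_i$, mark the variable in the chosen column.

The lemma gives a pattern of weight at least $\beta_{r+1}$ on at least $r+1$ rows. If the row we split was the last one, the marking makes the new pattern good. Otherwise the last row is unchanged, and the pattern is again good. ∎

### 4.2 Majorants

In the next two lemmas, $p$ has the $(N,B)$-exchange property and every variable lies in an edge. For a vector $\varphi$ we write $\varphi(E)=\sum_{v\in E}\varphi_v$.

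**Lemma 12** *For every $x>0$ there is a majorant $\ell$ with $(\ell\cdot x)^d\le C_0\,p(x)$, where $C_0=B(Nd)^d$.*

Minimize $\sum_v x_ve^{\varphi_v}$ subject to $\varphi(E)\ge\ln w_E$ for all edges. On a sublevel set the coordinates are bounded above, and the constraints then bound them below. So the minimum is attained. Let $\ell=e^\varphi$ at a minimizer, and let $T=\ell\cdot x$.

The Karush–Kuhn–Tucker conditions give multipliers $\nu_E\ge0$, supported on the edges with $w_E=\ell^E$, such that $x_v\ell_v=\sum_{E\ni v}\nu_E$. Draw $E_1,\dots,E_N$ independently, with probabilities proportional to $\nu$. Since $\sum_E\nu_E=T/d$, we have $\Pr[v\in E_i]=d\,x_v\ell_v/T$.

Apply the exchange property to the scaling $\tilde w_E=w_E/\ell^E$. In every outcome,
$$\frac1B\ \le\sum_{i_1<\dots<i_d}\ \ \sum_{v_1\in E_{i_1},\dots,v_d\in E_{i_d}}\tilde w(v_1,\dots,v_d).$$
By independence, the right-hand side has expectation $\binom Nd\,d!\,(d/T)^d\,p(x)\le(Nd/T)^d\,p(x)$. ∎

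**Lemma 13** *Suppose that the weights of the edges lie in $\{1,4,16,\dots\}$, and let $R$ be a positive integer. In time $(mdR)^{O(dN)}$ times a polynomial in the input size, one can compute a list of majorants with the following property. For every majorant $\ell^*$ with entries at most $2^R$, some listed $\ell$ satisfies $\ell\le2B^{d-1}\ell^*$ coordinatewise.*

Let $a_E=\log_2w_E$. Call $\varphi\in\mathbb Z^V$ *feasible* if $\varphi\le R$ and $\varphi(E)\ge a_E$ for every edge. Call an edge *tight* if equality holds. Every feasible vector satisfies $\varphi\ge-dR$.

To *reduce* a feasible vector, lower its coordinates one after another, each as far as feasibility allows. A tight edge stays tight during this process. So, at the end, every variable lies in a tight edge.

The algorithm tries every set $A$ of at most $dN$ variables, and every assignment of integers in $[-dR,R]$ to $A$. It gives the value $R$ to the other variables. If the resulting vector is feasible, it reduces it to a vector $\varphi$ and lists $2^\varphi$.

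Let $\varphi^*$ be the reduction of $\lceil\log_2\ell^*\rceil$. It suffices to show that some computed $\varphi$ satisfies $\varphi\le\varphi^*+(d-1)\log_2B$. Suppose that none does. We construct marked edges $E_1,\dots,E_N$, all tight for $\varphi^*$.

At step $i$, let $A=E_1\cup\dots\cup E_{i-1}$, and consider the assignment $\varphi^*|_A$. Its extension dominates $\varphi^*$, so it is feasible. Let $\varphi$ be the vector computed from it, and let $\Delta=\varphi-\varphi^*$. Then $\Delta\le0$ on $A$.

By assumption, $\Delta_v>(d-1)\log_2B$ for some $v$. Take an edge $E\ni v$ that is tight for $\varphi$. Then $\Delta(E)=a_E-\varphi^*(E)\le0$, so some $b_i\in E$ has $\Delta_{b_i}<-\log_2B$. Let $E_i$ be an edge containing $b_i$ that is tight for $\varphi^*$.

Every edge $E'$ made of $b_i$ and variables of $A$ now satisfies
$$a_{E'}-\varphi^*(E')\ \le\ \Delta(E')\ <\ -\log_2B. \tag{1}$$
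In the scaling by $2^{-\varphi^*}$, all weights are at most $1$ and the $E_i$ have weight $1$. By (1), all these edges $E'$ have weight less than $1/B$. After $N$ steps, this contradicts the exchange property. ∎

We can now prove Theorem 7. Variables lying in no edge receive $\ell_v=0$ and are removed; we may assume that some variable remains. Round every nonzero weight up to a power of $4$. The resulting form $p'$ satisfies $p\le p'\le4p$ and is $(t,4K)$-free, so it has an exchange property.

Let $W$ be the sum of the weights of $p'$. Output the list of Lemma 13 for $R=\lceil\log_2(C_0W^2)\rceil$.

Given $x\in[0,1]^V$, put $y_v=\max(x_v,1/W)$. Then $p'(y)\le p'(x)+1$. Lemma 12 gives a majorant $\ell^*$ with $(\ell^*\cdot y)^d\le C_0\,p'(y)\le C_0W$. In particular, $\ell^*_v\le C_0W^2\le2^R$. Some listed $\ell$ therefore satisfies
$$(\ell\cdot x)^d\le(2B^{d-1})^d\,C_0\,(4p(x)+1).$$
For $d=2$, Lemma 9 makes the constant $K^{O(t)}$. ∎

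### 4.3 Reduction to linear costs

**Corollary 14** *Fix $j,t,K$. Let $F$ be given as the sum of a nonnegative integer and a bounded number of $(t,K)$-free forms with integer weights and degrees between $1$ and $j$. There is a constant $C'$ such that one can compute, in polynomial time, a list of pairs $(\tau,u)$ with $\tau>0$ and $u\ge0$ satisfying the following.*

- *For every listed pair, the coefficient of each nonconstant monomial $x^E$ in $F$ is at most $\tau u^E$.*
- *For every $o\in\{0,1\}^V$ with $F(o)>0$, some listed pair satisfies $F(o)\le\tau\le C'F(o)$ and $u\cdot o\le C'$.*

*Consequently, suppose that nonnegative linear costs can be minimized within ratio $\alpha$ over a family $X\subseteq\{0,1\}^V$, and that $F$ is positive on $X$. Then $F$ can be minimized over $X$ within ratio $O(\alpha^j)$, using polynomially many calls to the linear algorithm.*

Let $\tau$ range over the powers of $2^{j!}$ between $1$ and $2^{j!}F(\mathbf 1)$. For each nonconstant summand $g$, choose $\ell_g$ in the list of Theorem 7, and put
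$$u=\sum_g\tau^{-1/\deg g}\,\ell_g .$$
The first property holds because each $\ell_g$ is a majorant. For the second, take the least $\tau\ge F(o)$, and choose each $\ell_g$ so that $(\ell_g\cdot o)^{\deg g}\le C(g(o)+1)\le2C\tau$.

To minimize $F$, run the linear algorithm on every $u$ and keep the best solution. For the pair associated with an optimum $o$, we get $s\in X$ with $u\cdot s\le\alpha C'$. Hence $F(s)\le\tau\sum_{i=0}^j(u\cdot s)^i=O(\alpha^j)F(o)$. ∎

In particular, for these costs the shortest path, spanning tree, assignment and minimum cut problems all have constant-factor approximations.

## 5 Approximation in the tame case

In this section $\mathcal H$ is tame of order $j$, and $t,K$ are given by Lemma 5.

### 5.1 Lower bounds

The order is defined by which weights are nonzero, regardless of their sizes. We first show that it forces certain explicit forms into the class. Let $e_\alpha(A)$ denote the elementary symmetric polynomial of degree $\alpha$ in the variables of $A$.

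**Lemma 15** *If $j\ge2$, there are positive integers $\alpha_1,\dots,\alpha_r$ with sum $j$ such that, for every $M\ge j$, the class $\mathcal H$ contains*
$$x^Z\,e_{\alpha_1}(A_1)\cdots e_{\alpha_r}(A_r).$$
*Here $Z,A_1,\dots,A_r$ are disjoint, $|Z|=d-j$ and $|A_i|=M$.*

Let $\mathcal G$ be the class of forms $g$ of degree $j$ such that $x^Zg\in\mathcal H$, where $Z$ consists of $d-j$ new variables. By Lemma 5 and the definition of $j$, for every $T$ the class $\mathcal G$ contains a form on $jT$ variables with $T$ disjoint edges. Moreover, $\mathcal G$ is closed and its members are $(t,K)$-free. They therefore share an $(N,B)$-exchange property.

For such a form, minimize $\sum_v\varphi_v$ subject to $\varphi(E)\ge\ln w_E$ for all edges. The $T$ disjoint edges show that this linear program is bounded. Scale the form by $e^{-\varphi}$ for an optimal $\varphi$, so that all weights are at most $1$.

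By duality, there are numbers $\nu_E\ge0$ on the edges of weight $1$ with $\sum_{E\ni v}\nu_E=1$ for every $v$. Their total is $T$, so any set meeting all edges of weight $1$ has at least $T$ variables. A maximal family of disjoint edges of weight $1$ thus has at least $T/j$ members. Write this family as an array.

Fix $M$ and $\delta>0$. For $T$ large, there is a subarray of $\max(N,jM)$ rows in which the weights of similar patterns differ by at most $\delta$. By the exchange property, it contains a pattern of weight at least $1/B$ with one cell in each of $j$ rows. Let $\kappa_1,\dots,\kappa_j$ be the columns of these cells, in row order. Let $A_i$ consist of the variables in column $\kappa_i$ of the $i$-th block of $M$ consecutive rows.

Two $j$-subsets of $A_1\cup\dots\cup A_j$ with the same intersection sizes $\alpha=(\alpha_1,\dots,\alpha_j)$ are similar patterns. Restrict to this union, and let $\delta\to0$ along a convergent subsequence. We find in $\mathcal G$ a form
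$$\sum_\alpha\gamma_\alpha\prod_{i=1}^je_{\alpha_i}(A_i),\qquad\gamma_{(1,\dots,1)}\ge1/B .$$

Now scale $A_i$ by $\Lambda^{(j+1)^{j-i}}$, normalize, and let $\Lambda\to\infty$. Only the lexicographically largest $\alpha$ with $\gamma_\alpha>0$ survives. Delete the blocks with $\alpha_i=0$. Some $\alpha$ arises for infinitely many $M$, and by restriction it works for all $M$. ∎

**Proposition 16** *Part 3 of Theorem 3 holds.*

Every closed class contains the zero forms, so $SC(\mathcal H)$ contains Set Covering. This settles the case $j=1$. For $j\ge2$ we extend the squaring argument of [13, Proposition 5].

Take an unweighted Set Covering instance with $n_0$ elements, $M$ sets and optimum $\mu$. We may assume $\mu\ge d$, since smaller optima are found by enumeration. Make $r$ disjoint copies of the instance, indexing the sets of copy $i$ by $A_i$. For each variable of $Z$, add a set consisting of one private element. Let $c\equiv1$. For a small $\eta>0$, multiply the form of Lemma 15 by $D=\lceil m/\eta\rceil$.

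A cover using $\mu_i$ sets in copy $i$ has value between $D\prod_i\binom{\mu_i}{\alpha_i}$ and $(1+\eta)D\prod_i\binom{\mu_i}{\alpha_i}$. Since $\mu_i\ge\mu\ge\alpha_i$, a $\rho$-approximate cover satisfies
$$\left(\frac{\min_i\mu_i}{\mu}\right)^j\ \le\ \prod_i\frac{\binom{\mu_i}{\alpha_i}}{\binom{\mu}{\alpha_i}}\ \le\ (1+\eta)\rho .$$
It therefore gives a $((1+\eta)\rho)^{1/j}$-approximation for the original instance. The construction preserves $k$ and $f$, and $n\le dn_0+d$. The lower bounds of Section 2.1 now give all the claims. ∎

### 5.2 Positive results

**Proposition 17** *$SC(\mathcal H)$ is approximable in polynomial time within $O(\min(H(k),f)^j)$.*

Choose $t_0\ge2$ such that no form of $\mathcal H$ has $t_0$ edges forming a sunflower with petals of size greater than $j$. Given $p$, repeatedly pick an edge having more than $j$ variables outside the edges already picked.

At most $d!\,(t_0-1)^d$ edges are picked. Otherwise $t_0$ of them would form a sunflower, by the Erdős–Rado lemma [12], and the last of these would show that its petals have size greater than $j$. So the union $Y$ of the picked edges has bounded size, and $|E\setminus Y|\le j$ for every edge $E$.

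Try all possibilities for the part of an optimal cover that lies in $Y$. What remains is a covering problem on $V\setminus Y$. Its objective $F$ is the sum of a constant, a linear form, and a bounded number of links $p_{Z,V\setminus Y}$. The nonzero links have degree at most $j$, and they are $(t,K)$-free by Lemma 5. Apply Corollary 14 with the two algorithms of Section 2.1. ∎

**Proposition 18** *For every $\varepsilon>0$ and $n\ge3$, $SC(\mathcal H)$ is approximable within $(1+\varepsilon)\ln^jn$ in deterministic quasi-polynomial time.*

We use the exhaustive sampling method of Arora, Karger and Karpinski [2]. That method has an additive error, and Corollary 14 supplies the scaling that makes this error small relative to the optimum.

Reduce to an objective $F$ of degree at most $j$ as above, and let $o$ be an optimal solution. By enumeration, we may assume that we know the pair $(\tau,u)$ associated with $o$. Since $c>0$, we have $u>0$. For $x\ge0$ put $z_v=u_vx_v/C'$, and let $z^*$ be the image of $o$. Then $\sum_vz_v^*\le1$.

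Write the degree-$i$ part of $F(x)$ as $\tau C'^i\,\Phi_i(z,\dots,z)$, with $\Phi_i$ symmetric and multilinear. The values of $\Phi_i$ on tuples of coordinate vectors lie in $[0,1]$. Below, $y^{(a)}$ stands for $a$ copies of $y$, and $\mathbf e$ for any tuple of coordinate vectors filling the remaining arguments.

*Sampling.* Let $y$ be the average of $T$ independent random vectors. Each equals the $v$-th coordinate vector with probability $z^*_v$, and $0$ with the remaining probability. The expectation of $\Phi_i(y^{(a)},\mathbf e)$ is within $a^2/T$ of $\Phi_i(z^{*(a)},\mathbf e)$. Changing one sample changes it by at most $2a/T$. By the bounded differences inequality [19] and a union bound, for $T=O(\delta^{-2}\log(2m))$ some outcome satisfies
$$\left|\Phi_i(y^{(a)},\mathbf e)-\Phi_i(z^{*(a)},\mathbf e)\right|\le\delta\qquad\text{for all }i,a,\mathbf e. \tag{2}$$

*A linear program.* For each of the at most $(m+1)^T$ possible $y$, look for a fractional cover $x$ with entries in $[0,1]$, with $\sum_vz_v\le1$, and with
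$$\Phi_i(y^{(a)},z,\mathbf e)\le\Phi_i(y^{(a+1)},\mathbf e)+2\delta\qquad\text{for all }0\le a<i\le j\text{ and all }\mathbf e. \tag{3}$$
These conditions are linear in $x$. When (2) holds, two applications of it show that $x=o$ is feasible.

For any feasible $x$, sum (3) over $\mathbf e$, weighting each tuple by the product of the corresponding coordinates of $z$. This gives
$$\Phi_i(y^{(a)},z^{(i-a)})\le\Phi_i(y^{(a+1)},z^{(i-a-1)})+2\delta .$$
Chaining these inequalities and using (2), we get $\Phi_i(z^{(i)})\le\Phi_i(z^{*(i)})+(2i+1)\delta$. Hence $F(x)\le F(o)+O(\delta)\tau$. For any fixed small $\eta>0$, a suitable constant $\delta$ gives $F(x)\le(1+\eta)F(o)$.

*Rounding.* Let $\gamma=\ln(n/\eta)$, and take set $v$ independently with probability $\min(1,\gamma x_v)$. The expected number of uncovered elements is at most $\eta$. Since $F$ is multilinear, $\mathbb E\,F(s)\le\gamma^jF(x)$. Therefore
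$$\frac{(1-2\eta)F(s)}{\gamma^jF(x)}+\#\{\text{uncovered elements}\}$$
has expectation less than $1$. The method of conditional expectations finds an outcome of value less than $1$. This outcome is a cover, and
$$F(s)\le\frac{1+\eta}{1-2\eta}\,\ln^j(n/\eta)\,F(o).$$
For $\eta$ small and $n$ large, this is the required ratio. For bounded $n$, enumerate all families of at most $n$ sets. ∎

This completes the proof of Theorem 3.

## 6 Discussion

So far the linear weights have been unrelated to the other weights. The convex case of [13] ties them together, by writing the cost as $q(x)=\sum_vw_{vv}x_v^2+\sum_{v<v'}w_{vv'}x_vx_{v'}$.

Definition 1 makes sense for these *forms with squares*. The convex ones form a closed class. So do those satisfying $w_{vv'}^2\le w_{vv}w_{v'v'}$. The second class contains the 0-1 problem, in which $w_{vv}=1$ and $w_{vv'}\in\{0,1\}$. For that problem, [13] gives an $O(n)$-approximation and a lower bound of order $\ln^2n$, and asks about the gap. With squares, the matching is still the only obstruction, although the ratio can be much larger.

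**Proposition 19** *Let $\mathcal H$ be a closed class of quadratic forms with squares. If it contains $a_1b_1+\dots+a_tb_t$ for all $t$, then the conclusion of part 1 of Theorem 3 holds. Otherwise $SC(\mathcal H)$ is approximable within $O(n)$.*

The first case is Proposition 6. In the second case, regard squares as edges, and require in Definition 4 that they too have weight at most $1/K$. Lemma 5(a) is unchanged. Round the nonzero weights up to powers of $4$.

The proof of Lemma 9 gives the exchange property with one additional possible conclusion, namely $w(b_i,b_i)\ge1/B$ for some $i$. Indeed, if this fails then $a_i\ne b_i$, and the scaling in that proof leaves all squares with weight at most $1/K$.

This weaker property suffices for Lemma 13, because (1) also holds for the square of $b_i$. Reduction still leaves every variable in a tight edge, because the numbers $a_E$ are even.

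Let $O$ be an optimal cover. For $v\in O$, let $\ell^*_v$ be the square root of $\max(1,\max_{v'\in O}w_{vv'})$. For $v\notin O$, let $\ell^*_v$ be the maximum of $1$ and all the weights. Then $\ell^*$ is a majorant, and $\sum_{v\in O}(\ell_v^*)^2=O(opt)$. Lemma 13 lists a majorant $\ell\le O(1)\,\ell^*$.

Guess a power of $4$ with $opt\le\tau<4\,opt$, and put $u=c/\tau+\ell/\sqrt\tau$. Then $\sum_{v\in O}u_v^2=O(1)$. Distribute the elements among the sets of $O$. Since $H(n_v)\le2\sqrt{n_v}$, the Cauchy–Schwarz inequality shows that the greedy cover for $u$ satisfies
$$u\cdot s\le\sum_{v\in O}u_vH(n_v)=O(\sqrt n).$$
Its value is at most $\tau\,(u\cdot s+(u\cdot s)^2)=O(n)\,opt$. ∎

The exponent of $n$ cannot be lowered in general. This follows by replicating the vertices in the coloring reduction of [13].

**Proposition 20** *Unless $P=NP$, the 0-1 problem is not approximable within $n^{1-\varepsilon}$ for any $\varepsilon>0$.*

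Let $G$ be a graph on $n_0$ vertices, and let $M=n_0^{\lceil3/\varepsilon\rceil}$. Create $M$ elements for each vertex. For each element create three singleton sets, one for each color. Give pair weight $1$ to two sets of the same color whose vertices are adjacent, and $0$ to all other pairs.

If $G$ is 3-colorable, the optimum is $n=n_0M$. Otherwise, take any cover, and give each vertex a color used by at least $M/3$ of its elements. Some edge is monochromatic, so the value is at least $M^2/9$. The gap $M/(9n_0)$ exceeds $2n^{1-\varepsilon}$ for large $n_0$. The extra factor $2$ shows that the result persists when linear weights $c\equiv1$ are added, as in Definition 1. ∎

Three questions remain open. We do not know for which tame classes the ratio $(1+\varepsilon)\ln^jn$ can be reached in polynomial time. For $d\ge3$, our constants and exponents come from Ramsey's theorem and are very large, so a direct proof of Proposition 11 would be useful. Finally, our algorithms apply to all $(t,K)$-free forms, but our lower bounds use closure under scaling and limits. Classes that are only closed under restriction are not classified here.
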